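\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xspace}
\usepackage{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcounter{oq}
\newenvironment{openq}{\refstepcounter{oq}\begin{tcolorbox}[colback=gray!7,colframe=black,boxsep=1pt]\textbf{Open Question \theoq:}}{\end{tcolorbox}}

\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}{\textsc{GreedyCapture}\xspace}
\newcommand{\gcc}{\textsc{GreedyCohesiveClustering}\xspace}

\title{The Limits of Simultaneous Proportional Fairness\\in Non-Centroid Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

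\begin{document}
\maketitle

\begin{abstract}
In non-centroid clustering, fully justified representation (FJR) can be satisfied exactly for any single loss function. Caragiannis, Micha, and Shah asked how well one clustering can approximate FJR for the average loss and the maximum loss together, leaving the optimal factor between $1$ and $4$. We show that it is $\sqrt2$. More precisely, factors $\alpha$ and $\beta$ for the two losses can always be achieved together if and only if $\alpha\beta\ge 2-2/\lceil n/k\rceil$, where $n$ agents are divided into $k$ clusters.

For $m$ losses that are power means of the distances, the optimal worst-case factor is $2^{1-1/m}$, and for all power means at once it is $2$. These lower bounds, including $\sqrt2$ for the original pair, hold even if the algorithm may form $\Omega(n/\log n)$ clusters and only coalitions of $\Omega(n)$ agents may object. It follows that the bicriteria core guarantee of \gc is asymptotically optimal among algorithms that do not know the loss function. In Euclidean space of arbitrary dimension, the optimal factor for the average and maximum losses instead tends to $2^{1/4}$ as coalitions are required to be a larger multiple of $n/k$.
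\end{abstract}

\section{Introduction}\label{sec:intro}

When $n$ agents in a metric space are divided into $k$ teams, each agent would like her teammates to be close to her. Proportional fairness asks that any $n/k$ agents, who are numerous enough to claim a team, have little to gain from leaving together. Caragiannis, Micha, and Shah~\cite{CMS24} formalized this requirement through the core and a relaxation of it, fully justified representation (FJR). They proved that an FJR clustering exists whatever the agents' loss functions are.

To use this result, one must first decide how an agent turns her distances into a loss. She may care about the average distance to her teammates, the largest distance, or something in between. The data usually supply the distances and say nothing about this choice. A fairness guarantee is therefore more convincing if it holds for several loss functions at once.

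The \gc algorithm of~\cite{CMS24} gives such a guarantee. It reads only the metric, and its output approximates FJR within a factor of $4$ for the average loss and $2$ for the maximum loss. Open Question~4 of that paper asks for the best factor achievable for both losses together. To our knowledge, no lower bound above $1$ was known. We study the following questions.
\begin{quote}
\emph{How much proportional fairness must be given up to serve several loss functions with one clustering? Can it be recovered by protecting only large groups, or by assuming that the data are Euclidean?}
\end{quote}

\subsection{Our Contributions}

We consider the $p$-losses, in which an agent takes the $p$-th power mean of her distances to the members of her cluster. The cases $p=1$ and $p=\infty$ are the average and maximum losses. We also allow a \emph{slack} $\delta\ge1$, meaning that only coalitions of at least $\delta n/k$ agents may deviate. Table~\ref{tab:summary} summarizes our results.

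\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c||c|c|}
\hline
\textbf{Loss functions} & \textbf{Metric} & \textbf{LB (every $\delta$)} & \textbf{UB}\\\hline\hline
Average and maximum & General & $\sqrt2$ & $\sqrt2$ \ ($\delta=1$)\\\hline
Worst choice of $m$ $p$-losses & General & $2^{1-1/m}$ & $2^{1-1/m}$ \ ($\delta=1$)\\\hline
All $p$-losses & General & $2$ & $2$ \ ($\delta=1$)\\\hline
Average and maximum & Euclidean & $2^{1/4}$ & $2^{1/4}+o(1)$ \ ($\delta\to\infty$)\\\hline
\end{tabular}
\caption{The best FJR factor that one clustering can guarantee for all the listed losses. The lower bounds are unconditional and also apply to the core. The upper bounds are existential.}
\label{tab:summary}
\end{table}

In Section~\ref{sec:two}, we determine the entire tradeoff between the average and maximum losses for every value of $\lceil n/k\rceil$, which answers the question of~\cite{CMS24}. In Section~\ref{sec:many}, we show that factors $\alpha_1,\dots,\alpha_m\in[1,2)$ are achievable for every choice of $m$ exponents exactly when $\prod_j\alpha_j\ge2^{m-1}$. This lower bound tolerates slack as large as $\Omega(n/\log n)$. It implies that the factor $2\delta/(\delta-1)$ which \gc achieves for the core cannot be brought below $2$, for any $\delta$, without knowledge of the loss. In Section~\ref{sec:euclid}, we show that for Euclidean data and large slack, the threshold for the product $\alpha\beta$ is $\sqrt2$ in place of $2$.

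In general metrics, the upper bounds are short and the main work is in the lower bounds. It is not enough to find an instance in which two losses disagree about the best cluster. A coalition has no FJR complaint once a single one of its members is well served, and the algorithm may use clusters of any sizes to serve such members. We therefore construct metrics in which \emph{every} large set of agents contains a cohesive coalition for each loss. A fair clustering must then serve most agents well under all the losses at once, and we show that no cluster can do this for many agents.

\subsection{Related Work}

Proportional fairness was introduced for centroid clustering by Chen et al.~\cite{CFLM19}, and Micha and Shah~\cite{MS20} obtained better guarantees in Euclidean space. FJR originates in the work of Peters et al.~\cite{PPS21}. The closest work to ours is~\cite{CMS24}, from which we take the model and the greedy framework behind all our positive results. Since then, Bredereck et al.~\cite{BDKP25} have shown that no core approximation below $2^{1/5}$ can be guaranteed for the maximum loss. Such single-loss bounds cannot carry over to FJR, which is always satisfiable for one loss. Cookson et al.~\cite{CSY25} showed that no finite core approximation is possible for a centroid loss and a non-centroid loss simultaneously. Their result concerns the placement of centers, which our model does not have.

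Simultaneous approximation has also been studied in facility location. For one facility, Han et al.~\cite{HJA23} proved that any two centrum objectives can be approximated together within a tight factor of $1+\sqrt2$, and gave upper bounds that approach $3$ as the number of objectives grows; see~\cite{HA25} for several facilities. Like them, we obtain upper bounds in general metrics by choosing among the optima of the individual objectives.

We use several classical tools. Lemma~\ref{lem:hyper} is a two-colored form of the sparse hypergraph construction of Erd\H{o}s and Hajnal~\cite{EH66}, and placing a gadget inside each edge of such a hypergraph is a technique of Ne\v{s}et\v{r}il and R\"odl~\cite{NR78}. The Euclidean results use Kleitman's diameter theorem~\cite{Kle66} and an argument in the style of dependent random choice~\cite{FS11}.

\section{Model}\label{sec:model}

Write $[t]=\{1,\dots,t\}$. An instance consists of a set $N$ of $n$ agents, a metric $d$ on $N$ (distinct agents may be at distance zero), and a positive integer $k$. A clustering $C=(C_1,\dots,C_k)$ partitions $N$ into $k$ possibly empty clusters, and $C(i)$ is the cluster of agent $i$. We set $\tau=\lceil n/k\rceil$. An instance is \emph{Euclidean} if the agents are located in a Euclidean space, of any dimension, and $d$ is the Euclidean distance.

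\paragraph{Loss functions.} For $i\in S\subseteq N$ and $p\in[1,\infty)$, define
\[
\ell_{i,p}(S)=\Big(\frac1{|S|}\sum_{u\in S}d(i,u)^p\Big)^{1/p},
\qquad
\ell_{i,\infty}(S)=\max_{u\in S}d(i,u).
\]
As in~\cite{CMS24}, the mean includes the term $u=i$. The \emph{$p$-width} of $S$ is $w_p(S)=\max_{i\in S}\ell_{i,p}(S)$, so $w_\infty$ is the diameter. We have
\begin{equation}\label{eq:width}
w_p(S)\le w_{p'}(S)\le 2w_p(S)\qquad\text{for }1\le p\le p'\le\infty.
\end{equation}
The first inequality is the monotonicity of power means. The second follows from $w_\infty(S)\le2w_1(S)$, which is obtained by averaging $d(u,v)\le d(u,z)+d(v,z)$ over $z\in S$, as in~\cite[Lemma~1]{CMS24}.

\begin{definition}[Core and FJR]
Let $\alpha,\delta\ge1$ and $p\in[1,\infty]$. For the $p$-loss, a clustering $C$ is in the \emph{$(\alpha,\delta)$-core} if every $S\subseteq N$ with $|S|\ge\delta n/k$ has a member $i$ with $\ell_{i,p}(C(i))\le\alpha\cdot\ell_{i,p}(S)$. It is \emph{$(\alpha,\delta)$-FJR} if every such $S$ has a member $i$ with $\ell_{i,p}(C(i))\le\alpha\cdot w_p(S)$. We write $\alpha$-FJR for $(\alpha,1)$-FJR.
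\end{definition}

A clustering in the $(\alpha,\delta)$-core is $(\alpha,\delta)$-FJR, so our lower bounds for FJR also hold for the core.

\section{Average and Maximum Loss}\label{sec:two}

We begin with the lower bound. It uses two families of coalitions that occur in every large set of agents, yet overlap so little that pieces of them cannot be combined into a good cluster.

\begin{lemma}\label{lem:hyper}
Fix an integer $\tau\ge2$ and $\e\in(0,1)$. For all sufficiently large $n$, there is a family of $\tau$-element subsets of $[n]$, called blocks and each colored red or blue, such that:
\begin{enumerate}
\item[(i)] any two points lie together in at most one block;
\item[(ii)] if every two of three distinct points share a block, then all three lie in one block;
\item[(iii)] every set of at least $\e n$ points contains a red block and a blue block.
\end{enumerate}
\end{lemma}
\begin{proof}
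Let $\pi=(\e/2)^\tau$ and $K=\lceil8/\pi\rceil$. Draw $Kn$ red and $Kn$ blue $\tau$-element sets independently and uniformly. If $|U|\ge\e n\ge2\tau$, each draw lies in $U$ with probability at least $\pi$. By the Chernoff bound, the probability that $U$ contains fewer than $4n$ draws of a given color is at most $e^{-\pi Kn/8}\le e^{-n}$. There are at most $2^n$ sets $U$, so with probability $1-o(1)$ each of them contains at least $4n$ draws of each color.

A \emph{defect} is either two different draws containing a common pair of points, or three different draws containing the pairs $\{x,y\}$, $\{y,z\}$, $\{x,z\}$, respectively, for distinct $x,y,z$. A draw contains a given pair with probability at most $\tau^2/n^2$. The expected number of defects is thus at most
\[
n^2(2Kn)^2(\tau^2/n^2)^2+n^3(2Kn)^3(\tau^2/n^2)^3=O(1),
\]
and with probability $1-o(1)$ there are at most $n$ defects.

Fix an outcome with both properties and delete one draw from each defect. Then (i) and (iii) hold. For (ii), the three blocks covering the three pairs cannot all be different, and a block covering two of the pairs contains all three points.
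\end{proof}

\begin{theorem}\label{thm:two-lb}
Let $\tau\ge2$ be an integer, and let $\alpha,\beta\ge1$ satisfy $\alpha\beta<2-2/\tau$. There is an instance with $n/k=\tau$ in which no clustering is both $\alpha$-FJR for the average loss and $\beta$-FJR for the maximum loss.
\end{theorem}
\begin{proof}
Choose $D$ with $\frac{\tau}{\tau-1}\alpha<D<\frac2\beta$, so that $1<D<2$. Apply Lemma~\ref{lem:hyper} with $\e=1/(2\tau)$ and $n$ a large multiple of $\tau$, and let $k=n/\tau$. Mark one pair in each red block. For distinct agents $u,v$, set
\[
d(u,v)=\begin{cases}
1&\text{if $\{u,v\}$ is an unmarked pair in a red block},\\
D&\text{if $\{u,v\}$ lies in a blue block},\\
2&\text{otherwise}.
\end{cases}
\]
This is well defined by (i), and it is a metric because all nonzero distances lie in $[1,2]$. A red block has $1$-width $((\tau-2)+2)/\tau=1$, and a blue block has diameter $D$.

Suppose that $C$ has both guarantees. The set of agents with average loss above $\alpha$ contains no red block, and the set of agents with maximum loss above $\beta D$ contains no blue block. By (iii), each set has fewer than $n/(2\tau)$ members. Call an agent \emph{content} if she belongs to neither. More than $n-n/\tau=k(\tau-1)$ agents are content, so some cluster $C_t$ has at least $\tau$ content agents.

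Let $u,v$ be two of them. Each is within distance $\beta D<2$ of every other member of $C_t$, and hence shares a block with that member. By (i) and (ii), all of $C_t$ lies in the unique block containing $u$ and $v$. Therefore $C_t$ equals this block, and all its members are content. If the block is red, the two marked agents have maximum loss $2>\beta D$. If it is blue, every member has average loss $(1-1/\tau)D>\alpha$. Both cases are contradictions.
\end{proof}

\paragraph{The algorithm.} The \gcc framework of~\cite{CMS24} repeatedly removes a cohesive cluster from the remaining agents. The next lemma is their analysis~\cite[Theorem~4]{CMS24}, restated for several losses and with slack.

\begin{lemma}\label{lem:greedy}
Fix an instance, a slack $\delta\ge1$, a set $P\subseteq[1,\infty]$, and factors $\alpha_p\ge1$ for $p\in P$. Suppose that every $N'\subseteq N$ with $|N'|\ge\delta n/k$ has a subset $T$ with $|T|\ge n/k$ such that
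\[
w_p(T)\le\alpha_p\, w_p(S)\qquad\text{for all $p\in P$ and all $S\subseteq N'$ with $|S|\ge\delta n/k$}.
\]
Then some clustering is $(\alpha_p,\delta)$-FJR for the $p$-loss for all $p\in P$.
\end{lemma}
\begin{proof}
While the set $N'$ of remaining agents has size at least $\delta n/k$, remove such a set $T$ and make it a cluster. Any leftover agents form one more cluster. At most $k$ sets are removed, and fewer than $k$ if there are leftover agents, so the result is a clustering.

A coalition $S$ with $|S|\ge\delta n/k$ is too large to consist of leftover agents. Let $T$ be the first removed set that meets $S$. When $T$ was chosen, we had $S\subseteq N'$. Thus every $i\in S\cap T$ satisfies $\ell_{i,p}(C(i))\le w_p(T)\le\alpha_pw_p(S)$ for all $p\in P$.
\end{proof}

\begin{theorem}\label{thm:two-ub}
If $\alpha,\beta\ge1$ and $\alpha\beta\ge2-2/\tau$, then every instance with $\lceil n/k\rceil=\tau$ has a clustering that is $\alpha$-FJR for the average loss and $\beta$-FJR for the maximum loss.
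\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:greedy} with $\delta=1$. Among the subsets of $N'$ with at least $\tau$ agents, let $S_1$ minimize $w_1$ and let $S_\infty$ minimize $w_\infty$. Denote the two minima by $A$ and $D$. Removing agents does not increase the diameter, so we may assume $|S_\infty|=\tau$, which gives $w_1(S_\infty)\le(1-1/\tau)D$. If $(1-1/\tau)D\le\alpha A$, take $T=S_\infty$. Otherwise, \eqref{eq:width} gives
\[
w_\infty(S_1)\le2A<\frac{2-2/\tau}{\alpha}\,D\le\beta D,
\]
and we take $T=S_1$.
\end{proof}

Taking $\alpha=\beta$ in the two theorems and letting $\tau$ grow answers Open Question~4 of~\cite{CMS24}.

\begin{corollary}\label{cor:sqrt2}
The optimal simultaneous FJR factor for the average and maximum losses is $\sqrt2$. On instances with $\lceil n/k\rceil=\tau\ge2$, it is $\sqrt{2-2/\tau}$.
\end{corollary}

\section{Many Loss Functions}\label{sec:many}

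The proof of Theorem~\ref{thm:two-lb} depends on an exact count: a cluster can serve at most $\tau-1$ agents where $\tau$ are needed. One might hope that some slack removes the obstruction, since for the average loss any constant $\delta>1$ improves the core guarantee of \gc from $O(n/k)$ to a constant~\cite{CMS24}. We now show that even nearly linear slack does not help, and that the lower bound grows with the number of losses.

\subsection{A Fixed Number of Losses}

\begin{theorem}\label{thm:many-lb}
Let $m\ge2$, let $p_1\in[1,\infty)$, and let $\alpha_1,\dots,\alpha_m\in[1,2)$ satisfy $\prod_j\alpha_j<2^{m-1}$. There are exponents $p_1<p_2<\dots<p_m=\infty$ and a constant $c>0$ such that, for infinitely many $n$, some metric on $n$ agents has the following property. For every partition $C$ into at most $cn/\ln n$ clusters, there are $j\in[m]$ and a coalition $S$ with
\[
|S|\ge cn\qquad\text{and}\qquad \alpha_j\,w_{p_j}(S)<\min_{i\in S}\ell_{i,p_j}(C(i)).
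\]
In particular, whenever $\delta/c\le k\le cn/\ln n$, no clustering is $(\alpha_j,\delta)$-FJR for the $p_j$-loss for all $j$.
\end{theorem}

The agents are arranged in an $m$-dimensional grid, whose lines in direction $j$ are cohesive for the $j$-th loss. For $j<m$, we double a small random fraction of the distances along these lines. The fraction is too small to affect the $j$-th loss, but large enough to determine the $(j+1)$-st. The lines in direction $m$ have no doubled distances, but their typical distance is too large for the first loss. Each direction is thus rejected by the next loss in a cycle.

\begin{proof}
\emph{Parameters.} Choose $\bar\alpha_j\in(\alpha_j,2)$ with $\prod_j\bar\alpha_j=2^{m-1}$, which is possible by continuity. Let $D_1=1$ and $D_j=2D_{j-1}/\bar\alpha_j$ for $j\ge2$. Then
\[
1=D_1<D_2<\dots<D_m=\bar\alpha_1<2.
\]
Put $\theta_j=\bar\alpha_jD_j$, so that $\theta_1=D_m$ and $\theta_{j+1}=2D_j$ for $j<m$. Fix $\lambda>1$ with $\lambda^2\alpha_j\le\bar\alpha_j$ for all $j$, and let $\gamma=1-1/\lambda$. For $j=1,\dots,m-1$ in turn, define $\e_j\in(0,1)$ and then choose $p_{j+1}>p_j$ so that
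\begin{equation}\label{eq:params}
\e_j=\frac{\lambda-1}{6m\,2^{p_j}},
\qquad
\Big(\frac{\gamma\e_j}{4m}\Big)^{1/p_{j+1}}>\frac1\lambda .
\end{equation}
We take $p_{j+1}$ finite for $j<m-1$, and $p_m=\infty$ with the convention $1/\infty=0$. Finally, let $q=\lceil1/\e_{m-1}\rceil$, so that $1/q\le\e_j$ for all $j<m$, and let $c=\gamma/(132\,m\,q^{m+1})$.

\smallskip
\emph{The metric.} For a large integer $s$, let $N=[q]^m\times[s]$, so $n=q^ms$. The $s$ agents with the same position in $[q]^m$ form a \emph{cell}. A \emph{$j$-line} is the union of $q$ cells whose positions agree outside coordinate $j$. Two agents are \emph{$j$-neighbors} if their positions differ in coordinate $j$ and in no other. For each $j<m$, declare each pair of $j$-neighbors \emph{stretched}, independently with probability $\e_j$.

Let $\rho(u,v)$ be the sum of $D_j$ over the coordinates $j$ in which the positions of $u$ and $v$ differ. For distinct $u,v$, set
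\[
d(u,v)=\begin{cases}
D_m&\text{if $u,v$ are in the same cell},\\
2D_j&\text{if $u,v$ are a stretched pair of $j$-neighbors},\\
\rho(u,v)&\text{otherwise}.
\end{cases}
\]
We check that $d(u,v)\le d(u,z)+d(z,v)$ for distinct $u,v,z$. Since $d\ge\rho$ and $\rho$ satisfies the triangle inequality, only the first two cases need attention. In the first, $d(u,v)<2$ and all nonzero distances are at least $1$. In the second, if $z$ lies on the $j$-line of $u$ and $v$, then its distances to both are at least $D_j$. Otherwise, $z$ differs from both in some coordinate other than $j$, and from at least one of them in coordinate $j$. Then $d(u,z)+d(z,v)\ge2+D_j>2D_j$.

\smallskip
\emph{Two properties of the stretched pairs.} Let $h=\lceil32q\ln n\rceil$. With probability $1-o(1)$ as $s\to\infty$, the following hold for every $j<m$.
\begin{enumerate}
\item[(a)] Each agent forms a stretched pair with at most $2\e_jqs$ of her $j$-neighbors.
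\item[(b)] If $|A|,|B|\ge h$ and every agent of $A$ is a $j$-neighbor of every agent of $B$, then at least $\e_j|A||B|/2$ of the pairs between $A$ and $B$ are stretched.
\end{enumerate}
Indeed, by the Chernoff bound, (a) fails for a given agent with probability at most $e^{-\e_jqs/3}=o(1/n)$. For given sets of sizes $a,b\ge h$, property (b) fails with probability at most
\[
e^{-\e_jab/8}\le e^{-\e_jh(a+b)/16}\le n^{-2(a+b)}.
\]
There are at most $n^{a+b}$ choices of such sets, and $\sum_{a,b\ge1}n^{-(a+b)}=o(1)$. Fix an outcome satisfying (a) and (b), and let $C$ be any partition into at most $cn/\ln n$ clusters.

\smallskip
\emph{Few agents are served under all losses.} Call agent $i$ \emph{$j$-content} if $\ell_{i,p_j}(C(i))\le\theta_j/\lambda$, and \emph{content} if this holds for every $j\in[m]$. We claim that a cluster has fewer than $2mh/\gamma$ content agents from any one cell.

Suppose instead that $C_t$ contains a set $A$ of at least $2mh/\gamma$ content agents from one cell, and fix $u\in A$. We have $\ell_{u,1}(C_t)\le\ell_{u,p_1}(C_t)\le D_m/\lambda$. By Markov's inequality, at least $\gamma|C_t|$ members of $C_t$ are at distance less than $D_m$ from $u$. Apart from $u$ herself, each of them is a $j$-neighbor of $u$ for some $j<m$. This is because cell-mates and $m$-neighbors are at distance $D_m$, and agents differing in two or more coordinates are at distance at least $2$.

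Since $\gamma|C_t|-1\ge\gamma|C_t|/2$, there is a $j<m$ for which the set $B$ of $j$-neighbors of $u$ in $C_t$ satisfies
\[
|B|\ge\frac{\gamma|C_t|}{2m}\ge h.
\]
All agents of $A$ have the same $j$-neighbors, so (b) applies to $A$ and $B$. Some $v\in A$ is therefore at distance $2D_j$ from at least $\e_j|B|/2\ge\gamma\e_j|C_t|/(4m)$ members of $C_t$. By~\eqref{eq:params},
\[
\ell_{v,p_{j+1}}(C_t)\ge2D_j\Big(\frac{\gamma\e_j}{4m}\Big)^{1/p_{j+1}}>\frac{\theta_{j+1}}{\lambda}.
\]
So $v$ is not content, and the claim follows. As $h\le33q\ln n$, the total number of content agents is at most
\[
\frac{cn}{\ln n}\cdot q^m\cdot\frac{2mh}{\gamma}\le\frac n2.
\]

\smallskip
\emph{The deviating coalition.} For some $j\in[m]$, at least $n/(2m)$ agents are not $j$-content. The $j$-lines partition $N$ into sets of size $qs$, so one of them contains a set $S$ of at least $qs/(2m)\ge cn$ such agents.

We show that $w_{p_j}(S)\le\lambda D_j$. If $j=m$, all distances in $S$ are at most $D_m$. If $j<m$, fix $u\in S$. The members of $S$ farther than $D_j$ from $u$ are her cell-mates or form stretched pairs with her. By (a), they number at most $s+2\e_jqs\le3\e_jqs\le6m\e_j|S|$, and each is within distance $2D_j$ of $u$. Hence
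\[
\ell_{u,p_j}(S)\le D_j\big(1+6m\e_j2^{p_j}\big)^{1/p_j}=D_j\lambda^{1/p_j}\le\lambda D_j.
\]
In both cases, every $i\in S$ satisfies $\alpha_jw_{p_j}(S)\le\alpha_j\lambda D_j\le\theta_j/\lambda<\ell_{i,p_j}(C(i))$.
\end{proof}

With $m=2$ and $p_1=1$, this shows that the factor $\sqrt2$ of Corollary~\ref{cor:sqrt2} is optimal for every slack $\delta$. Since $p_1$ is arbitrary, the same lower bound holds for the maximum loss paired with any finite $p$-loss, however large $p$ is. The next theorem shows that the product condition is exact.

\begin{theorem}\label{thm:many-ub}
Let $1\le p_1\le\dots\le p_m\le\infty$, and let $\alpha_1,\dots,\alpha_m\in[1,2]$ satisfy $\prod_j\alpha_j\ge2^{m-1}$. Every instance has a clustering that is $\alpha_j$-FJR for the $p_j$-loss for all $j\in[m]$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:greedy} with $\delta=1$. Let $S_j$ minimize $w_{p_j}$ among the subsets of $N'$ with at least $\tau$ agents, and let $W_j$ be the minimum. If some $W_j$ is zero, all widths of $S_j$ are zero and we take $T=S_j$. Assume that all $W_j$ are positive and that no $S_j$ is a valid choice of $T$. Then for each $j$ there is an index $\sigma(j)$ with
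\[
\alpha_{\sigma(j)}W_{\sigma(j)}<w_{p_{\sigma(j)}}(S_j).
\]
Let $J\subseteq[m]$ be a cycle of the map $\sigma$. By~\eqref{eq:width}, the right-hand side is at most $2W_j$ for every $j\in J$, and at most $W_j$ for $j=\max J$. Multiplying over $J$ and cancelling the $W_j$ gives $\prod_{j\in J}\alpha_j<2^{|J|-1}$. The other factors are at most $2$, so $\prod_{j\in[m]}\alpha_j<2^{m-1}$, a contradiction.
\end{proof}

\subsection{Unknown Loss Functions}

A deterministic algorithm that does not know $p$ returns the same clustering for all $p$-losses. We can now determine how fair such an algorithm can be.

Recall \gc~\cite{CMS24}. While more than $\tau$ agents remain, it finds a smallest ball that is centered at a remaining agent and contains at least $\tau$ remaining agents, and it makes the $\tau$ nearest to the center a cluster. The last at most $\tau$ agents form the final cluster. Part~(iii) below is the bicriteria argument of~\cite[Appendix~A]{CMS24}, which works for every $p$.

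\begin{corollary}\label{cor:all}
The following statements hold.
\begin{enumerate}
\item[(i)] For all $\alpha\in[1,2)$ and $\delta\ge1$, there is an instance in which no clustering is $(\alpha,\delta)$-FJR for all $p$-losses. Hence none is in the $(\alpha,\delta)$-core for all $p$-losses.
\item[(ii)] Every instance has a clustering that is $2$-FJR for all $p$-losses.
\item[(iii)] For every $\delta>1$, the output of \gc is in the $\big(\frac{2\delta}{\delta-1},\delta\big)$-core for all $p$-losses.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), choose $m\ge2$ with $\alpha^m<2^{m-1}$ and apply Theorem~\ref{thm:many-lb} with $k=\lceil\delta/c\rceil$ and $n$ large. For (ii), apply Lemma~\ref{lem:greedy} with $T$ minimizing $w_1$. By~\eqref{eq:width}, $w_p(T)\le2w_1(T)\le2w_1(S)\le2w_p(S)$.

For (iii), let $|S|\ge\delta n/k$, and let $i$ be a member of $S$ that is clustered first. If $C(i)$ is the final cluster, then $S=C(i)$ and $i$ does not gain. Otherwise, let $R$ be the radius of the ball that produced $C(i)$, so that $\ell_{i,p}(C(i))\le2R$. By the minimality of $R$, at most $\tau-1<n/k\le|S|/\delta$ members of $S$ are at distance less than $R$ from $i$. Thus $\ell_{i,p}(S)\ge\ell_{i,1}(S)\ge(1-1/\delta)R$.
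\end{proof}

So even with unlimited running time, an algorithm that does not know the loss can improve on the core guarantee of \gc by at most an additive $2/(\delta-1)$.

\section{Euclidean Space}\label{sec:euclid}

We return to the average and maximum losses. The proof of Theorem~\ref{thm:many-lb} uses sets whose large subsets all have diameter nearly twice their typical distance. In Euclidean space, the corresponding ratio is $\sqrt2$, and high-dimensional hypercubes approach it. We first use hypercubes for an explicit lower bound. We need Kleitman's theorem~\cite{Kle66}: \emph{for integers $r>2t\ge0$, a subset of $\{0,1\}^r$ in which all Hamming distances are at most $2t$ has at most $\sum_{i=0}^t\binom ri$ elements.}

\begin{theorem}\label{thm:euclid-lb}
Let $\alpha,\beta,\delta\ge1$ with $\alpha\beta<\sqrt2$. There is a Euclidean instance in which no clustering is both $(\alpha,\delta)$-FJR for the average loss and $(\beta,\delta)$-FJR for the maximum loss.
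\end{theorem}
\begin{proof}
Choose $D$ with $\alpha<D<\sqrt2/\beta$, and let $\lambda=\sqrt{D/\alpha}$ and $\gamma=1-1/\lambda$. For a large integer $r$, let $L=2^r$, $N=[L]\times\{0,1\}^r$, and $k=\lceil4\delta\rceil L$. Then $n=L^2$ and $\delta n/k\le L/4$. Place agent $(a,y)$ at the point $\big(De_a/\sqrt2,\ \sqrt{2/r}\,y\big)\in\mathbb R^{L+r}$, where $e_a$ is the $a$-th unit vector. Writing $H$ for the Hamming distance,
\[
d\big((a,y),(b,z)\big)^2=D^2\cdot\mathbf 1[a\ne b]+\frac2r\,H(y,z).
\]
A \emph{row} consists of the agents with the same $a$, and a \emph{column} of those with the same $y$.

Every subset of a column has diameter at most $D$. Next, let $S$ be a subset of a row with $|S|\ge L/4$, and fix a member $(a,y)$. The mean of $(H(y,z)-r/2)^2$ over the whole row is $r/4$, so its mean over $S$ is at most $r$. By Cauchy--Schwarz, the mean of $H(y,z)$ over $S$ is at most $r/2+\sqrt r$. For large $r$, this gives
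\begin{equation}\label{eq:row}
w_1(S)\le w_2(S)\le\sqrt{1+2/\sqrt r}\le\lambda.
\end{equation}

Fix a clustering, and call an agent \emph{content} if her average loss is at most $D/\lambda$ and her maximum loss is at most $\beta D$. Agents in different rows are at distance at least $D$, so a content agent has at least a $\gamma$ fraction of her cluster in her own row. The content agents of one cluster therefore occupy at most $1/\gamma$ rows. Within each of these rows, their Hamming distances are at most $2t$, where $t=\lceil\beta^2D^2r/4\rceil$. As $r\to\infty$, the ratio $t/r$ tends to $\beta^2D^2/4<1/2$, so Kleitman's theorem bounds their number by $\sum_{i\le t}\binom ri=o(L)$. In total, there are at most $k\cdot o(L)/\gamma=o(n)$ content agents.

For large $r$, it follows that at least $n/4$ agents have average loss above $D/\lambda=\alpha\lambda$, or at least $n/4$ have maximum loss above $\beta D$. In the first case, at least $L/4$ of them share a row, and by~\eqref{eq:row} they violate $(\alpha,\delta)$-FJR for the average loss. In the second case, at least $L/4$ of them share a column, and they violate $(\beta,\delta)$-FJR for the maximum loss.
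\end{proof}

For the matching upper bound, we show that no Euclidean set is worse than the hypercube, provided that we may pass to a constant fraction of it. The fraction does not depend on the dimension.

\begin{lemma}\label{lem:extract}
For every $\e>0$, there is $\eta\in(0,1]$ such that every nonempty set $S$ of agents in a Euclidean instance has a subset $T$ with
\[
|T|\ge\eta|S|,\qquad w_1(T)\le(1+\e)\,w_1(S),\qquad w_\infty(T)\le(1+\e)\sqrt2\,w_1(S).
\]
\end{lemma}
\begin{proof}
We identify agents with their locations, counted with multiplicity. For a finite multiset $X$, let $\mu(X)$ be its mean and $\Var(X)$ the mean of $\|x-\mu(X)\|^2$ over $X$. For every point $z$,
\begin{equation}\label{eq:var}
\frac1{|X|}\sum_{x\in X}\|z-x\|^2=\|z-\mu(X)\|^2+\Var(X).
\end{equation}
Let $A=w_1(S)$. If $A=0$, take $T=S$. Otherwise, choose an integer $s\ge2$ such that $\xi=1/s$ satisfies $(1+\xi)^{5/2}/\sqrt{1-\xi}\le1+\e$, and let $\kappa=\xi/(1+\xi)$. Let $T_0$ have the least variance among the subsets of $S$ of size at least $\xi\kappa^s|S|$, and write $V=\Var(T_0)$.

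\smallskip
\emph{Bounding the variance.} Let $R=(1+\xi)A$ and $\Gamma(x)=\{y\in S:\|x-y\|\le R\}$. By Markov's inequality, $|\Gamma(x)|\ge\kappa|S|$ for all $x\in S$. Draw $(x,y_1,\dots,y_s)$ uniformly from the tuples in $S^{s+1}$ with $y_1,\dots,y_s\in\Gamma(x)$, of which there are at least $\kappa^s|S|^{s+1}$. Write $Y=(y_1,\dots,y_s)$.

Given $x$, the entries of $Y$ are independent and uniform on $\Gamma(x)$. Hence
\[
\E[\Var(Y)\mid x]=(1-1/s)\Var(\Gamma(x))\ge(1-\xi)V.
\]
Given $Y$, the agent $x$ is uniform on $X_Y=\Gamma(y_1)\cap\dots\cap\Gamma(y_s)$, so~\eqref{eq:var} gives $\E[\|x-\mu(Y)\|^2\mid Y]\ge\Var(X_Y)$. At most $\xi\kappa^s|S|^{s+1}$ of our tuples have $|X_Y|<\xi\kappa^s|S|$. Thus $\Var(X_Y)\ge V$ with probability at least $1-\xi$. Applying~\eqref{eq:var} to $Y$ and the point $x$, we obtain
\begin{equation}\label{eq:V}
R^2\ge\E\|x-\mu(Y)\|^2+\E\Var(Y)\ge2(1-\xi)V.
\end{equation}

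\smallskip
\emph{Removing outliers.} If $V=0$, take $T=T_0$. Otherwise, let $\rho=\sqrt{(1+\xi)V}$ and define
\[
\mu_t=\mu(T_t),\qquad T_{t+1}=\{x\in T_t:\|x-\mu_t\|\le\rho\}.
\]
If $\Var(T_t)\le V$, Markov's inequality gives $|T_{t+1}|\ge\kappa|T_t|$. Discarding the points farthest from $\mu_t$ does not increase the mean squared distance to $\mu_t$, so by~\eqref{eq:var},
\[
\Var(T_{t+1})+\|\mu_{t+1}-\mu_t\|^2\le\Var(T_t).
\]
By induction, both inequalities hold for all $t$. Summing the second over $t=0,\dots,s^2-1$, we find $t<s^2$ with $\|\mu_{t+1}-\mu_t\|\le\sqrt V/s\le\xi\rho$.

Take $T=T_{t+1}$, which has size at least $\eta|S|$ for $\eta=\xi\kappa^{s+s^2}$. It lies in the ball of radius $\rho$ around $\mu_t$, so $w_\infty(T)\le2\rho$. For $x\in T$, \eqref{eq:var} gives
\[
\ell_{x,2}(T)^2=\|x-\mu_{t+1}\|^2+\Var(T)\le(1+\xi)^2\rho^2+\rho^2,
\]
so $w_1(T)\le(1+\xi)\sqrt2\rho$. By~\eqref{eq:V}, we have $\sqrt2\rho\le(1+\xi)^{3/2}A/\sqrt{1-\xi}$. Both width bounds now follow from the choice of $s$.
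\end{proof}

\begin{theorem}\label{thm:euclid-ub}
Let $\alpha>1$ and $\beta\ge1$ satisfy $\alpha\beta>\sqrt2$. There is $\delta$, depending only on $\alpha$ and $\beta$, such that every Euclidean instance has a clustering that is $(\alpha,\delta)$-FJR for the average loss and $(\beta,\delta)$-FJR for the maximum loss.
\end{theorem}
\begin{proof}
Choose $\e>0$ with $1+\e\le\min\{\alpha,\alpha\beta/\sqrt2\}$, take $\eta$ from Lemma~\ref{lem:extract}, and let $\delta=1/\eta$. We verify the hypothesis of Lemma~\ref{lem:greedy}. Among the subsets of $N'$ of size at least $\delta n/k$, let $S_1$ and $S_\infty$ minimize $w_1$ and $w_\infty$, with minima $A$ and $D$. If $D\le\alpha A$, take $T=S_\infty$, for which $w_1(T)\le D\le\alpha A$. Otherwise, apply Lemma~\ref{lem:extract} to $S_1$. The resulting set $T$ satisfies $|T|\ge n/k$, $w_1(T)\le\alpha A$, and $w_\infty(T)\le(1+\e)\sqrt2A\le\alpha\beta A<\beta D$.
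\end{proof}

By Theorems~\ref{thm:euclid-lb} and~\ref{thm:euclid-ub}, the optimal common factor for Euclidean instances tends to $2^{1/4}\approx1.189$ as $\delta\to\infty$, whereas in general metrics it stays at $\sqrt2$. For $\delta=1$, we only know that the Euclidean factor lies in $[2^{1/4},\sqrt2]$.

\begin{openq}
Without slack, what is the optimal simultaneous FJR factor for the average and maximum losses in Euclidean space?
\end{openq}

\section{Discussion}\label{sec:discussion}

Exact FJR is available for every loss function separately, but a single clustering must lose a factor of $\sqrt2$ in the worst case to serve both the average and maximum losses, and a factor of $2$ to serve all power means. In general metrics, restricting attention to large coalitions does not reduce these factors.

Several questions remain. Our optimal upper bounds find most cohesive clusters by exhaustive search, and we have not addressed their computational complexity. For $m\ge3$, Theorem~\ref{thm:many-lb} chooses rapidly growing exponents, so the optimal factor for a prescribed set such as $\{1,2,\infty\}$ may be smaller; we also do not know the optimal factor for a pair of finite exponents such as $\{1,2\}$. Finally, our lower bounds apply to the core, but they do not use the fact that the members of a deviating coalition may have very different losses. It would be interesting to know whether this forces a factor above $\sqrt2$ for the core under the average and maximum losses when the slack is large.

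\end{document}
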